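\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textbf{Gaussian Clouds Represent Bounded Lifted Data\\ at the Optimal Dimension-Free Rate $1/N$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representative learning replaces the data on a node by a few Gaussian clouds. We ask how many clouds are needed for the summary to be accurate at all model parameters at once, so that it never has to be refreshed. Lift each observation of a data set in $\R^p$ to a Gaussian with a common covariance $\Sigma\succ0$, and let $\Delta$ be the Mahalanobis diameter of the data. We prove that at most $N$ equally weighted Gaussian clouds reproduce every $r$-dimensional projection of the lifted data within total variation
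\[
3\bigl(e^{4\Delta^2+2\Delta\sqrt r}-1\bigr)/N,
\]
whatever the dimension and the sample size. Each covariance is a rank-$r$ modification of $\Sigma$. For fixed $\Delta$ and $r$, this is the square of the Monte Carlo rate. For $\Delta\ge1$ and in the worst case over dimensions, both the rate $1/N$ and the order of the exponent in the constant are optimal. With non-Gaussian clouds, the rate $1/N$ extends to every class of bounded losses and every lifting of bounded $\chi^2$-information.

We apply the result to the lifted support vector machine (SVM), with covariates in the unit ball, a fixed isotropic bandwidth, and a fixed ridge penalty on the weights and the intercept. One message of $O(p\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$ bits per node, plus the class counts, recovers the centralized solution within $\varepsilon$ under any allocation of the data. When $p\gtrsim1/\varepsilon$, every one-round protocol needs $\Omega(p/\varepsilon)$ bits. For the ordinary hinge loss with penalty at most $1/8$, the requirement is $\Omega(p/\varepsilon^2)$ bits when $p\gtrsim1/\varepsilon^2$. The construction solves a nonconvex problem at each step, and no claim is made about its running time.
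\end{abstract}

\section{Introduction}\label{sec:intro}

Distributed learning fits a common model to data that cannot be pooled. Most methods exchange parameters or gradients. Such messages describe a local objective near the current model, and they must be sent again when the model moves. A summary that describes the local objective everywhere could be sent once and then combined with the data of any other nodes, however different those data are.

Representative Learning (RepL) pursues this idea by communicating pseudo-data \citep{LY22}. \citet{LW26} and \citet{CWL26} lift each observation to a Gaussian distribution and summarize a group of observations by a \emph{clouded representative}, which has a weight, a center and a covariance. For support vector machines (SVMs), \citet{CWL26} bound the gradient error of a score-matching cloud near its construction point by a multiple of the group diameter. They ask for richer families of representatives, with guarantees that relate the size of the summary to local heterogeneity.

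Refining the groups does not settle this question in high dimension, because orthonormal observations admit no grouping with small diameters other than singletons. A random sample of $N$ observations has error of order $N^{-1/2}$ in any dimension. The faster rates known for coresets and moment matching deteriorate as the dimension grows.

We show that $N$ clouds achieve error of order $1/N$ in every dimension. The mechanism is specific to lifted data. A Gaussian cloud is a mixture of clouds that are slightly thinner in one chosen direction and shifted along it. A sampled observation can therefore be replaced by one of these thinner clouds without bias, and the direction can be the one in which the current summary is worst. Favoring the shifts that reduce the error then keeps the accumulated error bounded on average.

The paper makes four contributions.
\begin{enumerate}[label=(\roman*)]
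\item For any lifting of bounded $\chi^2$-information and any class of losses with values in $[0,1]$, we give $N$ reweighted local distributions that approximate the lifted risk uniformly at rate $1/N$. No complexity measure of the model class enters (Theorem~\ref{thm:general}).
\item For Gaussian lifting of data with bounded Mahalanobis diameter, we obtain the same rate with Gaussian clouds, in total variation and simultaneously over all projections of a fixed dimension (Theorem~\ref{thm:gauss}). This is the main result.
\item We show that, in the worst case over dimensions, no choice of weights, centers and covariances improves the rate. The exponential form of the constant is also necessary (Theorem~\ref{thm:lower}).
\item We determine, up to logarithmic factors, the one-round communication cost of recovering a high-dimensional SVM with bounded covariates within $\varepsilon$. It is $p/\varepsilon$ bits for the lifted SVM with fixed bandwidth and penalty, and $p/\varepsilon^2$ bits for the ordinary SVM with a fixed small penalty (Theorem~\ref{thm:bits}). For the lifted problem, clouds are thus nearly optimal among all message formats.
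\end{enumerate}

\section{Background and Literature Review}\label{sec:bg}

\subsection{Lifted Risk and Clouded Representatives}

Lifted Empirical Risk Minimization (Lifted ERM) attaches a probability measure $P_i$ to observation $i$ and minimizes the expected loss under $P=n^{-1}\sum_iP_i$. The same objective appears in vicinal risk minimization \citep{CWBV00}. Under Gaussian lifting, $P_i=\Nor(x_i,\Sigma)$, and the labels are kept fixed by treating the classes separately.

The clouds of \citet{CWL26} have covariance proportional to $\Sigma$ and match the gradient at one parameter value. Those of \citet{LW26}, designed for quantile regression, adjust the variance along the current coefficient vector. Their gradient error bound grows with the distance from that vector. We also adjust variances along selected directions, but the directions differ between clouds and are not tied to a fitted model.

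\subsection{Compression of Data Sets and Mixtures}

For a smoothed empirical measure built from $N$ samples, the expected $\chi^2$-divergence from the smoothed population equals the $\chi^2$-information divided by $N$ \citep{GGNP20}. This gives the rate $N^{-1/2}$ in total variation. The same dimension-free rate is known for Gaussian mixtures in maximum mean discrepancy \citep{LAM26}. In low dimension, moment matching is much faster \citep{MWY25}.

Discrepancy methods give subsets with error $O(\sqrt p/N)$ for analytic functions of an inner product \citep{KL19}; see also kernel thinning \citep{DM24}. For kernel density estimates, subsets with error $\varepsilon$ need size $\Omega(\min\{\sqrt p/\varepsilon,\varepsilon^{-2}\})$ \citep{PT20}. Kernel herding has rate $1/N$ when the target is interior to the convex hull of the features \citep{CWS10}, but this condition fails in infinite dimension \citep{BLO12}. Sketches of the ordinary SVM objective are studied by \citet{ABLMW20}.

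Our proof uses the quadratic potential of herding and of weak regularity lemmas \citep{FK99,TTV09}. It selects a good iterate as in the duality-gap analysis of the Frank--Wolfe method \citep{J13}. Biasing each draw against the current error is the idea of online thinning \citep{DFGR19}. The new ingredient is a family of decompositions of the lifted law into Gaussians, one for each projection, whose $\chi^2$-information is bounded independently of $p$. This family replaces the interior condition.

\section{Representative Learning with Uniform Accuracy}\label{sec:main}

Throughout, $\Phi$ and $\phi$ are the standard normal distribution and density functions, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. We write $Pf=\int f\,dP$. The positive constants $c$ and $C$ may change from line to line.

\subsection{General Lifted ERM}

Let $\pi$ be a probability measure, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\pi$ denote the inner product and norm of $L^2(\pi)$. A \emph{splitting} of $\pi$ is a random probability density $g$ with respect to $\pi$ such that $\E g=1$. It expresses $\pi$ as a mixture of the measures $g\pi$. For a family $\mathcal G$ of splittings and $e\in L^2(\pi)$ with $\langle e,1\rangle=0$, define
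\[
[e]=\sup_{g\in\mathcal G}\E|\langle e,g\rangle|.
\]

\begin{lemma}[Selection from a family of splittings]\label{lem:herd}
Suppose that $\E\|g-1\|_\pi^2\le\chi$ for every $g\in\mathcal G$. For every $N\ge1$ there are $M\le N$ and densities $g_1,\dots,g_M$, each a realization of a member of $\mathcal G$, whose average $\bar g$ satisfies
\[
[\bar g-1]\le\frac{6\chi}{N}.
\]
Moreover, $\|\bar g-1\|_\pi^2\le2\chi$ and $\|g_j-1\|_\pi^2\le8\chi N$ for all $j$.
\end{lemma}

\begin{proof}
We construct $e_t=\sum_{j\le t}(g_j-1)$ inductively, starting from $e_0=0$. Since $[e_t]\le\sqrt\chi\,\|e_t\|_\pi$ is finite, there is $g\in\mathcal G$ such that $G=\langle e_t,g\rangle$ satisfies $\E|G|\ge\frac23[e_t]$. Note that $G=\langle e_t,g-1\rangle$ and $\E G=0$. Put
\[
W=1-\tfrac12(\sgn G-\E\sgn G).
\]
Then $0\le W\le2$, $\E W=1$ and $\E[WG]=-\frac12\E|G|$. Hence
\[
\E\bigl[W\|e_t+g-1\|_\pi^2\bigr]\le\|e_t\|_\pi^2-\E|G|+2\chi .
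\]
The left side is an average over realizations of $g$, so some realization $g_{t+1}$ satisfies
\begin{align}\label{eq:potential}
\|e_{t+1}\|_\pi^2\le\|e_t\|_\pi^2-\tfrac23[e_t]+2\chi .
\end{align}
Summing over $t=0,\dots,N$ gives
\[
\sum_{t=1}^N[e_t]\le3\chi(N+1)=\frac{6\chi}{N}\sum_{t=1}^Nt .
\]
Thus $[e_M]\le6\chi M/N$ for some $1\le M\le N$, and $\bar g-1=e_M/M$. Finally, \eqref{eq:potential} gives $\|e_t\|_\pi^2\le2\chi t$. This implies the last two bounds, because $g_j-1=e_j-e_{j-1}$.
\end{proof}

The lemma already yields a result for arbitrary models.

\begin{theorem}[Representatives for arbitrary bounded losses]\label{thm:general}
Let $P_1,\dots,P_n$ be probability measures on a common space, and put
\[
P=\frac1n\sum_{i=1}^nP_i,\qquad V=\frac1n\sum_{i=1}^n\int\Bigl(\frac{dP_i}{dP}\Bigr)^2dP .
\]
Let $\{\ell_\theta\}$ be any family of measurable functions with values in $[0,1]$. For every $N\ge1$ there are at most $N$ probability measures, each proportional to $(1+\ell_\theta)P_i$ or $(2-\ell_\theta)P_i$ for some $(i,\theta)$, whose average $Q$ satisfies
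\[
\sup_\theta|Q\ell_\theta-P\ell_\theta|\le\frac{15V}{N}.
\]
\end{theorem}

\begin{proof}
Take $\pi=P$. For each $\theta$, let $h_+=(1+\ell_\theta)/3$ and $h_-=(2-\ell_\theta)/3$. Draw $i$ uniformly, then draw a sign $\tau$ with probability $P_ih_\tau$, and set
\[
g_\theta=\frac{h_\tau}{P_ih_\tau}\,\frac{dP_i}{dP}.
\]
This is a splitting because $h_++h_-=1$. Since $P_ih_\pm\ge1/3$ and $h_+^2+h_-^2\le5/9$, we have $\E\|g_\theta\|_\pi^2\le5V/3$. Also $\E[\tau g_\theta]=(2\ell_\theta-1)/3$, so $|\langle e,\ell_\theta\rangle|\le\frac32[e]$ whenever $\langle e,1\rangle=0$. Apply Lemma~\ref{lem:herd} with $\chi=5V/3$.
\end{proof}

Here $V-1$ is the $\chi^2$-information between the index of an observation and a draw from its local measure. It measures heterogeneity on the scale of the lifting. Each representative is specified by one observation, one parameter value and one sign. These representatives depend on the loss and are not Gaussian. We remove both drawbacks next.

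\subsection{Gaussian Clouded Representatives}

Consider a group $x_1,\dots,x_n\in\R^p$ and a covariance $\Sigma\succ0$. Let $\Delta>0$ bound the Mahalanobis diameter, so that
\begin{align}\label{eq:setup}
P=\frac1n\sum_{i=1}^n\Nor(x_i,\Sigma),\qquad\max_{i,j}\|\Sigma^{-1/2}(x_i-x_j)\|\le\Delta .
\end{align}
An \emph{$N$-cloud summary} is a mixture $Q=\sum_{j=1}^N\alpha_j\Nor(m_j,S_j)$, where $\alpha$ is a probability vector and $S_j\succeq0$. We measure its error by
\[
\TV_r(P,Q)=\sup_{A\in\R^{r\times p}}\TV(P\circ A^{-1},Q\circ A^{-1}).
\]
This distance bounds the error in expectation of every $[0,1]$-valued loss that depends on the covariates through $r$ linear scores. It covers linear classifiers with $r=1$, and networks whose first layer has width $r$.

\begin{theorem}[Dimension-free rate $1/N$]\label{thm:gauss}
Assume \eqref{eq:setup}, let $1\le r\le p$, and put
\[
\chi=e^{4\Delta^2+2\Delta\sqrt r}-1,\qquad a=\frac{\Delta}{\Delta+\sqrt{r+\Delta^2}}<\frac12 .
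\]
For every $N\ge1$ there is an equally weighted mixture $Q$ of at most $N$ clouds
\[
\Nor\bigl(m_j,\ \Sigma^{1/2}(I-a^2U_jU_j^\top)\Sigma^{1/2}\bigr),\qquad U_j\in\R^{p\times r},\quad U_j^\top U_j=I_r,
\]
such that
\[
\TV_r(P,Q)\le\frac{3\chi}{N}.
\]
Moreover, $\int(dQ/dP-1)^2dP\le2\chi$ and $\|\Sigma^{-1/2}(m_j-\bar x)\|^2\le8\chi N(1+\Delta^2)$, where $\bar x$ is the group mean.
\end{theorem}

\begin{proof}
The distance $\TV_r$ is invariant under invertible linear maps, so we may assume $\Sigma=I$. Let $x$ be uniform on the group, and let $B$ be an independent standard Brownian motion in $\R^p$. Put
\[
Y=x+B_a,\qquad X=x+B_1 .
\]
Then $X\sim P$. Let $\pi$ be the law of $Y$.

\emph{The splittings.} Let $U\in\R^{p\times r}$ have orthonormal columns, and put $z=U^\top B_1\sim\Nor(0,I_r)$. The conditional law of $Y$ given $(x,z)$ is
\begin{align}\label{eq:cond}
\Nor(x+aUz,\ aI-a^2UU^\top).
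\end{align}
Let $g_U$ be its density with respect to $\pi$. Each $g_U$ is a splitting, and we take $\mathcal G=\{g_U\}$.

\emph{Their second moments.} Write $\varphi_v$ for the centered Gaussian density with variance $v$ in each coordinate, and $\psi_{x,z}$ for the Lebesgue density of \eqref{eq:cond}. Let $x'$ be an independent copy of $x$. The Lebesgue density of $\pi$ is $\E\varphi_a(\cdot-x')$. By convexity of $t\mapsto1/t$,
\begin{align}\label{eq:jensen}
\E\|g_U\|_\pi^2\le\E\int\frac{\psi_{x,z}(y)^2}{\varphi_a(y-x')}\,dy .
\end{align}
Fix $x$ and $x'$, and complete the columns of $U$ to an orthonormal basis. The integral and the expectation over $z$ factor over the coordinates. Let $\delta$ denote a coordinate of $x'-x$. A coordinate orthogonal to $U$ contributes
\[
\int\frac{\varphi_a(y)^2}{\varphi_a(y-\delta)}\,dy=e^{\delta^2/a}.
\]
For a coordinate along $U$, put $v=a(1-a)$. Since $\varphi_v^2=\varphi_{2v}(0)\,\varphi_{v/2}$ and $a^2+v/2=a-v/2$, its contribution is
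\[
\E\int\frac{\varphi_v(y-az_1)^2}{\varphi_a(y-\delta)}\,dy
=\varphi_{2v}(0)\int\frac{\varphi_{a-v/2}(y)}{\varphi_a(y-\delta)}\,dy
=\frac av\,e^{\delta^2/v},
\]
where the last equality follows by completing the square. Thus \eqref{eq:jensen} is at most $(1-a)^{-r}e^{\Delta^2/v}$. Let $t=a/(1-a)=\Delta/\sqrt{r+\Delta^2}$. Then $(1-a)^{-1}=1+t$ and $1/v=2+t+1/t$, so
\[
\log\E\|g_U\|_\pi^2\le rt+\Delta^2\Bigl(2+t+\frac1t\Bigr)=2\Delta^2+2\Delta\sqrt{r+\Delta^2}\le4\Delta^2+2\Delta\sqrt r .
\]
Consequently, $\E\|g_U-1\|_\pi^2=\E\|g_U\|_\pi^2-1\le\chi$.

\emph{The summary.} Take $\bar g$ from Lemma~\ref{lem:herd}, put $e=\bar g-1$, and define
\[
Q=(\bar g\pi)*\Nor(0,(1-a)I).
\]
By \eqref{eq:cond}, $Q$ is an equally weighted mixture of clouds of the stated form. Fix any $U$ and any measurable $f:\R^r\to[-1,1]$. The increment $X-Y\sim\Nor(0,(1-a)I)$ is independent of $Y$, so
\[
\int f(U^\top y)\,(Q-P)(dy)=\E\bigl[f(U^\top X)\,e(Y)\bigr].
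\]
Now $U^\top X=U^\top x+z$ is a function of $(x,z)$, and $\E[e(Y)\mid x,z]=\langle e,g_U\rangle$. Therefore
\begin{align}\label{eq:key}
\int f(U^\top y)\,(Q-P)(dy)=\E\bigl[f(U^\top x+z)\,\langle e,g_U\rangle\bigr]\le[e]\le\frac{6\chi}{N}.
\end{align}
Every $A\in\R^{r\times p}$ factors through some $U^\top$. Hence the supremum of the left side over $U$ and $f$ is $2\TV_r(P,Q)$, which proves the main bound.

Convolution does not increase the $\chi^2$-divergence, so $\int(dQ/dP-1)^2dP\le\|e\|_\pi^2\le2\chi$. Finally, $m_j$ is the mean of $g_j\pi$. For a unit vector $u$, the Cauchy--Schwarz inequality gives
\[
|u^\top(m_j-\bar x)|^2\le\|g_j-1\|_\pi^2\operatorname{Var}(u^\top Y)\le8\chi N(1+\Delta^2).\qedhere
\]
\end{proof}

For fixed $r$ and $\Delta\le1$, the error is $O(\Delta/N)$. It is $N^{-1+o(1)}$ whenever $\Delta^2+\Delta\sqrt r=o(\log N)$. Given $\Sigma$, each cloud is described by $(r+1)p$ numbers.

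\begin{remark}[A sampling construction]\label{rem:alg}
The clouds can be generated without evaluating $\|\cdot\|_\pi$. Let $\Sigma=I$, and let $Q_t$ be the average of the first $t$ clouds. Find $U$ and $|f|\le1$ with $\int f(U^\top y)\,(Q_t-P)(dy)\ge\frac43\TV_r(P,Q_t)$, taking $f=0$ at $t=0$. Draw $(x,z)$ from its law reweighted by
\[
W=1-\tfrac12\{f(U^\top x+z)-\E f(U^\top X)\},
\]
and add the cloud $\Nor(x+aUz,I-a^2UU^\top)$. The identity in \eqref{eq:key} shows that \eqref{eq:potential} holds in conditional expectation, with $2t\,\TV_r(P,Q_t)$ in place of $[e_t]$. Hence $\E\min_{1\le t\le N}\TV_r(P,Q_t)\le3\chi/N$. The search for $U$ is nonconvex, and we do not claim that it takes polynomial time.
\end{remark}

\subsection{Optimality of the Rate and the Constant}

Let $\mathcal E_r(N,\Delta)$ be the supremum, over all dimensions and all groups satisfying \eqref{eq:setup}, of the infimum of $\TV_r(P,Q)$ over $N$-cloud summaries $Q$. Since $\TV_r=\TV_p$ for $r>p$, Theorem~\ref{thm:gauss} gives $N\mathcal E_r(N,\Delta)\le3e^{4\Delta^2+2\Delta\sqrt r}$.

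\begin{theorem}[Lower bounds for arbitrary Gaussian clouds]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $\Delta\ge1$ and $r\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For every $N\ge1$, $\mathcal E_r(N,\Delta)\ge c/N$. If the centers are required to be observations, the bound improves to $c/\sqrt N$.
\item $\sup_{N\ge1}N\mathcal E_r(N,\Delta)\ge c\exp\{c(\Delta^2+\Delta\sqrt r)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\Sigma=I$ throughout.

(a) Let $p=n=4(N+1)$ and $x_i=\mathbf e_i/2$, where $\mathbf e_i$ is the $i$th coordinate vector. Let $u$ be a unit vector orthogonal to all centers of $Q$. Then $\sin(u^\top X)$ has mean zero under $Q$ by symmetry, so
\begin{align}\label{eq:sine}
2\TV_1(P,Q)\ge\frac{e^{-1/2}}{n}\Bigl|\sum_{i=1}^n\sin(u_i/2)\Bigr| .
\end{align}
The subspace orthogonal to the centers and to $(1,\dots,1)$ has dimension at least $3n/4$. Some $\mathbf e_i$ therefore has a projection on it with squared norm at least $3/4$. Let $u$ be this projection, normalized. Then $u_i\ge\sqrt3/2$, $\sum_lu_l=0$ and $\sum_{l\ne i}|u_l|^3\le1/8$. Since $0.98\,s^3/6\le s-\sin s\le s^3/6$ on $[0,1/2]$,
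\[
-\sum_l\sin(u_l/2)=\sum_l\{u_l/2-\sin(u_l/2)\}\ge\frac{0.98(\sqrt3/2)^3-1/8}{48}>\frac1{100}.
\]
This proves the first claim. If the centers are observations, apply \eqref{eq:sine} to the normalized indicator vector of the unused indices, of which there are at least $3n/4$.

(b) We construct many well-separated lifted laws and count the possible summaries. By (a), we may assume that $H=\Delta^2+\Delta\sqrt r$ exceeds a large absolute constant. Define
\[
(m,q)=\begin{cases}
(\lfloor\Delta^2/80\rfloor,\ 2\lfloor\Delta^2/80\rfloor),&\Delta^2\ge r,\\
(\lfloor\Delta\sqrt r/40\rfloor,\ r),&\Delta^2<r.
\end{cases}
\]
In both cases $m\ge cH$, $q\ge2m$ and $q+\Delta\le Cm^2$. Put $D=\binom qm\ge(q/m)^m$ and $\ell=\Delta/\sqrt q$. The data will lie in the cube $\{\ell\omega/2:\omega\in\{\pm1\}^q\}\subset\R^q$, which has diameter $\Delta$.

\emph{A separated family.} For a sign vector $s=(s_J)$ indexed by the $m$-element subsets of $\{1,\dots,q\}$, let
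\[
F_s(\omega)=\sum_Js_J\prod_{l\in J}\omega_l .
\]
By Hoeffding's inequality and a union bound over $\omega$, at least half of all $s$ satisfy $\max|F_s|\le2\sqrt{qD}$. A Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ vectors. We can thus select at least $e^{D/8}/2$ such $s$ with pairwise distances greater than $D/4$.

Let $\eta=1/\lceil2\sqrt{qD}\rceil$, and let $\mu_s$ have density $1+\eta F_s$ with respect to the uniform law on the cube. Its weights are rational, so it is the empirical law of a finite group. Put $P_s=\mu_s*\Nor(0,I)$ and $P_s'=\mu_s*\Nor(0,2I)$. We claim that, for distinct selected $s$ and $\tilde s$,
\begin{align}\label{eq:sep}
\TV_r(P_s',P_{\tilde s}')\ge\gamma:=\frac{e^{m/11}}{6\sqrt q\,D}.
\end{align}

Suppose first that $\Delta^2\ge r$. Choose $J$ with $s_J\ne\tilde s_J$, and let $\xi=(\pi/\ell)\mathbf 1_J$. On the cube, $e^{\mathrm i\xi^\top x}=\mathrm i^m\prod_{l\in J}\omega_l$. The characteristic functions of $P_s'$ and $P_{\tilde s}'$ at $\xi$ therefore differ in modulus by $2\eta e^{-\|\xi\|^2}$. Since $\|\xi\|^2=2\pi^2m^2/\Delta^2\le m/4$, we obtain $\TV_1(P_s',P_{\tilde s}')\ge\eta e^{-m/4}$. This is at least $\gamma$ because $D\ge2^m$.

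Suppose next that $\Delta^2<r$. Then $q=r$, so $\TV_r=\TV$, and $\ell<1$. Under $P_s'$, the vector of coordinate signs has density $1+\eta\kappa^mF_s$ with respect to the uniform law, where $\kappa=2\Phi(\ell/\sqrt8)-1\ge\ell/4$. A polynomial $F$ of degree $m$ on the uniform cube satisfies $\|F\|_2\le e^m\|F\|_1$ \citep[Theorem~9.22]{OD14}. As $\|F_s-F_{\tilde s}\|_2^2\ge D$,
\[
D\cdot\TV(P_s',P_{\tilde s}')\ge\frac{D\eta\sqrt D}{2}\Bigl(\frac\kappa e\Bigr)^m\ge\frac1{6\sqrt q}\Bigl(\frac{\Delta\sqrt r}{4em}\Bigr)^m\ge\frac{e^m}{6\sqrt q}.
\]
This proves \eqref{eq:sep}.

\emph{Counting summaries.} Let $N\le D$ and $\epsilon=\gamma/(40q)$. Suppose that every selected $P_s$ has an $N$-cloud summary $Q_s$ with $\TV_r(P_s,Q_s)\le\epsilon$. Put $R=\Delta+\sqrt{2\log(2/\epsilon)}$. Each coordinate leaves $[-R,R]$ with probability at most $\epsilon$ under $P_s$, and hence at most $2\epsilon$ under $Q_s$.

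Call a cloud wide if, in some coordinate, its absolute mean or its standard deviation exceeds $2R$. That coordinate then leaves $[-R,R]$ with probability at least $1/2$. The wide clouds thus have total weight at most $4q\epsilon=\gamma/10$. Replace them by the point mass at zero. All entries of the centers $m_j$ and of the matrices $S_j^{1/2}$ now lie in $[-2R,2R]$.

Represent cloud $j$ as $m_j+S_j^{1/2}Z$ with $Z\sim\Nor(0,I)$. Round these entries to a grid of mesh $\gamma/(20q)$, and round the weights to a probability vector with denominator $\lceil20N/\gamma\rceil$. Recall that $\TV(\Nor(y,I),\Nor(y',I))\le\|y-y'\|/2$. By coupling through $Z$, the rounding changes the convolution of the mixture with $\Nor(0,I)$ by at most $\gamma/10$ in total variation.

Convolution does not increase $\TV_r$. Hence $P_s'$ is within $\epsilon+\gamma/5<\gamma/2$ of its convolved rounded mixture. By \eqref{eq:sep}, different $s$ give different rounded mixtures. Their number is at most
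\[
(CNqR/\gamma)^{N(q+1)^2}\le\exp(Nm^{C_1})
\]
for an absolute constant $C_1$, since $\log D\le q$. This is less than $e^{D/8}/2$ for $N=\lfloor D/(16m^{C_1})\rfloor$, which is positive for large $m$. For this $N$ the supposition fails, and
\[
N\mathcal E_r(N,\Delta)\ge N\epsilon\ge e^{m/11}m^{-C}\ge e^{cH}.\qedhere
\]
\end{proof}

The rule-of-thumb bandwidth of \citet{CWL26} makes $\Delta$ grow polynomially with the sample size, and Theorem~\ref{thm:gauss} is then uninformative. Part (b) shows that an exponential dependence on $\Delta^2$ is unavoidable in any bound of this form.

\subsection{Distributed SVM in One Round}

Let observations $(x_i,y_i)$, with $x_i\in\R^p$, $p\ge2$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$, be allocated arbitrarily to $K$ nodes. The norm condition holds, for example, for the random Fourier features of \citet{CWL26} with any number of frequencies. For $\theta=(w,b)$, define
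\begin{align}\label{eq:svm}
\mathcal L(\theta)=\frac\lambda2\|\theta\|^2+\frac1n\sum_{i=1}^n\E\bigl(1-y_i(w^\top X_i+b)\bigr)_+,\qquad X_i\sim\Nor(x_i,\sigma^2I),
\end{align}
and let $\theta^*$ be its minimizer. The intercept is penalized, so $\mathcal L$ is $\lambda$-strongly convex. The case $\sigma=0$ is the ordinary SVM.

For $\sigma>0$, each node applies Theorem~\ref{thm:gauss} to each of its two classes, with $r=2$ and $\Delta=2/\sigma$. Let $\tilde{\mathcal L}$ be \eqref{eq:svm} with the lifted law of every node-class group replaced by its summary. The weights are positive, so $\tilde{\mathcal L}$ is also $\lambda$-strongly convex. Let $\tilde\theta$ be its minimizer.

\begin{corollary}[Global gradient accuracy of frozen clouds]\label{cor:svm}
For $\sigma>0$ there is $C_\sigma$, depending only on $\sigma$, such that for $N\ge2$,
\[
\sup_{w\ne0,\ b\in\R}\|\nabla\tilde{\mathcal L}(w,b)-\nabla\mathcal L(w,b)\|\le C_\sigma\frac{\sqrt{\log N}}N,
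\qquad
\|\tilde\theta-\theta^*\|\le C_\sigma\frac{\sqrt{\log N}}{\lambda N}.
\]
\end{corollary}

\begin{proof}
Consider one group, with label $y$, lifted law $P$ and summary $Q$. At $w\ne0$, the derivative of its risk in a unit direction $(v,\beta)$ is the expectation of
\[
h(X)=-y(v^\top X+\beta)\,\mathbf 1\{y(w^\top X+b)<1\}.
\]
This function depends on two linear scores. Let $t=2\sqrt{\log N}$, and let $h_0$ be $h$ clipped to $[-2-\sigma t,\,2+\sigma t]$. Theorem~\ref{thm:gauss} gives $|(Q-P)h_0|\le6\chi(2+\sigma t)/N$. With $Z\sim\Nor(0,1)$,
\[
P(h-h_0)^2\le\sigma^2\E(|Z|-t)_+^2\le\sigma^2e^{-t^2/2}=\sigma^2/N^2 .
\]
The $\chi^2$ bound of Theorem~\ref{thm:gauss} and the Cauchy--Schwarz inequality then give $|(Q-P)(h-h_0)|\le\sigma\sqrt{2\chi}/N$. Averaging over the groups proves the first claim.

Let $\epsilon$ denote the first bound. The function $\mathcal L-\tilde{\mathcal L}$ is continuous, and its gradient has norm at most $\epsilon$ off the proper subspace $\{w=0\}$. It is therefore $\epsilon$-Lipschitz. Adding the two strong convexity inequalities gives
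\[
\lambda\|\tilde\theta-\theta^*\|^2\le(\mathcal L-\tilde{\mathcal L})(\tilde\theta)-(\mathcal L-\tilde{\mathcal L})(\theta^*)\le\epsilon\|\tilde\theta-\theta^*\|.\qedhere
\]
\end{proof}

For fixed $\sigma$ and $\lambda$, a single exchange of $O(\sqrt{n\log n})$ clouds per group thus recovers $\theta^*$ within $n^{-1/2}$, in any dimension.

\subsection{Optimality among All Messages}

In a \emph{one-round protocol}, each node sends one bit string to a server. The string may depend on the local data and on shared randomness. The server is also given the class counts, which take $O(\log n)$ bits per node. The protocol is \emph{$\varepsilon$-accurate} if, for every input, the server's output is within $\varepsilon$ of $\theta^*$ with probability at least $2/3$. Its \emph{cost} is the maximum length of a message.

Both lower bounds reduce to a vector form of the classical indexing problem.

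\begin{lemma}[Recovering one combination of a random frame]\label{lem:frame}
Let $n$ exceed an absolute constant, and let $q\ge2n$. Let $Z\in\R^{q\times n}$ be uniform among matrices with orthonormal columns. Let $s$ be an independent random unit vector in $\R^n$ with $\E ss^\top=I/n$. Suppose that a message of at most $B$ bits, computed from $Z$ and shared randomness, allows a decoder who knows $s$ to estimate $Zs$ within $1/4$ with probability at least $2/3$. Then $B\ge cnq$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Fix the protocol's randomness so that the success probability is still at least $2/3$. For each possible message $\mathsf m$, let $v_{\mathsf m}(s)$ be the estimate, and put
\[
A_{\mathsf m}(Z)=\Pr\nolimits_s\{\|Zs-v_{\mathsf m}(s)\|\le1/4\}.
\]
With probability at least $1/2$ over $Z$, the message actually sent satisfies $A_{\mathsf m}(Z)\ge1/3$.

Fix $\mathsf m$, let $k=\lfloor n/8\rfloor$, and draw independent copies $s_1,\dots,s_k$ of $s$. Call the sequence spread if each $s_l$ is at distance at least $1/2$ from the span of its predecessors. The squared projection of $s_l$ on that span has conditional mean at most $1/8$. By Markov's inequality, the distance condition fails with conditional probability at most $1/6$. Thus, if $A_{\mathsf m}(Z)\ge1/3$, then with probability at least $6^{-k}$ the sequence is spread and all $k$ estimates succeed.

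Now fix a spread sequence and let $Z$ be random. Given $Zs_1,\dots,Zs_{l-1}$, the vector $Zs_l$ is a fixed vector plus a uniform point on a sphere of radius at least $1/2$ in a subspace of dimension at least $q/2$. A ball of radius $1/4$ meets this sphere within a cap of angular radius $30^\circ$. On the unit sphere of $\R^d$, the cap $\{u:u_1\ge t\}$ has measure at most $e^{-dt^2/2}$ \citep[Lemma~2.2]{B97}. Each estimate therefore succeeds with conditional probability at most $e^{-3q/16}$.

Combining the two bounds gives $\Pr\{A_{\mathsf m}(Z)\ge1/3\}\le(6e^{-3q/16})^k$. A union bound over the messages yields $1/2\le2^{B+1}(6e^{-3q/16})^k$, which proves the lemma.
\end{proof}

\begin{theorem}[One-round communication cost]\label{thm:bits}
Consider \eqref{eq:svm} with $\|x_i\|\le1$. All constants below may depend on $\sigma$ and $\lambda$, and $\varepsilon$ is smaller than such a constant.
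\begin{enumerate}[label=(\alph*)]
\item Let $\sigma>0$ and $\lambda>0$. Sending clouded representatives gives a deterministic $\varepsilon$-accurate protocol of cost $O(p\varepsilon^{-1}\log^{3/2}(1/\varepsilon))$. If $p\ge C/\varepsilon$, every $\varepsilon$-accurate protocol has cost at least $cp/\varepsilon$.
\item Let $\sigma=0$ and $0<\lambda\le1/8$. Subsampling gives an $\varepsilon$-accurate protocol of cost $O(p\varepsilon^{-2}\log(1/\varepsilon))$. If $p\ge C/\varepsilon^2$, every $\varepsilon$-accurate protocol has cost at least $cp/\varepsilon^2$.
\end{enumerate}
The upper bounds hold for every $K$. The lower bounds hold for $K=2$, even if the server is given the data of the second node.
\end{theorem}

\begin{proof}
\emph{Upper bound in (a).} Apply Corollary~\ref{cor:svm} with $N=\lceil C\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\rceil$, so that the gradient error is at most $\lambda\varepsilon/2$. It remains to round the clouds. They satisfy $\|m_j\|\le C\sqrt N$ and $\frac34\sigma^2I\preceq S_j\preceq\sigma^2I$. For a cloud $\Nor(m,S)$ with label $y$, put
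\[
u=\frac w{\|w\|},\qquad\rho=\sqrt{u^\top Su},\qquad t=\frac{(1-yb)/\|w\|-yu^\top m}{\rho}.
\]
The gradient of its loss is $(-y\Phi(t)m+\phi(t)Su/\rho,\ -y\Phi(t))$. Since $\partial t/\partial\rho=-t/\rho$ and $(1+t^2)\phi(t)$ is bounded, this gradient is $O(\sqrt N)$-Lipschitz in $(m,S)$ on the range above, uniformly in $(w,b)$. Here $S$ carries the operator norm.

Round each $m_j$ and each two-column frame $U_j$ to nets of precision $c\varepsilon/\sqrt N$. By the volume bound for nets, this takes $O(p\log(1/\varepsilon))$ bits per cloud. The total gradient error is then at most $\lambda\varepsilon$, and the last step in the proof of Corollary~\ref{cor:svm} applies.

\emph{Upper bound in (b).} Choose subgradients $d_i$ of the individual losses at $\theta^*$ with $\lambda\theta^*+n^{-1}\sum_id_i=0$. They satisfy $\|d_i\|^2\le2$. Let each node sample $N=\lceil C/\varepsilon^2\rceil$ observations with replacement, and weight the nodes by their sizes. The sampled objective has a subgradient at $\theta^*$ with second moment at most $2/N$. By strong convexity, its minimizer is within $\varepsilon/2$ of $\theta^*$ with probability at least $2/3$. All minimizers have norm at most $\sqrt2/\lambda$. Rounding the covariates within the unit ball to precision $c\varepsilon^2$ therefore moves the minimizer by at most $\varepsilon/2$.

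\emph{Conventions for the lower bounds.} From now on, $n$ is the number of columns $z_1,\dots,z_n$ of the frame $Z$ in Lemma~\ref{lem:frame}. Each point $x$ listed below stands for the two observations $(x,1)$ and $(-x,-1)$. The objective is then even in $b$, so $b^*=0$. At $b=0$, the two observations have the same loss.

\emph{Lower bound in (a).} Suppose that $p\ge4n$, and write $\R^p=\R^{2n}\oplus\R^q$. Let $\mathbf e_1^\pm,\dots,\mathbf e_n^\pm$ be an orthonormal basis of the first summand, and place $Z$ in the second. Node 1 holds the $2n$ points
\[
x_j^\pm=(\mathbf e_j^\pm\pm z_j)/\sqrt2 .
\]
Node 2 holds $2n$ copies of $\mathbf e_i^+$, where $i$ is uniform.

Let $w$ be the optimal weight vector. As $t\downarrow0$, we have $\mathcal L(t\mathbf e_i^+,0)\le1-t/2+o(t)$ uniformly in $n$. Jensen's inequality gives $\mathcal L(w,0)\ge1-\|w\|$. Hence $\|w\|\ge c$. Write $\Psi(x)=\Phi((1-w^\top x)/(\sigma\|w\|))$. Stationarity reads
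\begin{align}\label{eq:stat}
\Lambda w=\frac12\Psi(\mathbf e_i^+)\mathbf e_i^++\frac1{4n}\sum_{j,\pm}\Psi(x_j^\pm)x_j^\pm
\end{align}
for a scalar $\Lambda$ with $\lambda\le\Lambda\le\lambda+\sigma/\|w\|\le C$. In particular, $\|w\|\le1/\lambda$. All arguments of $\Phi$ in \eqref{eq:stat} therefore lie in a fixed compact interval.

Taking the inner product of \eqref{eq:stat} with $x_i^+-x_i^-$ gives
\[
\Lambda\,w^\top(x_i^+-x_i^-)=\frac{\Psi(\mathbf e_i^+)}{2\sqrt2}+O(1/n)\ge c
\]
for large $n$. It follows that $\Psi(x_i^-)-\Psi(x_i^+)\ge c$. For $j\ne i$, the isometry that swaps $\mathbf e_j^+$ with $\mathbf e_j^-$ and negates $z_j$ preserves the data. It fixes the unique minimizer, so $\Psi(x_j^+)=\Psi(x_j^-)$. By \eqref{eq:stat}, the $\R^q$-component of $w$ is $\alpha z_i$, where
\[
|\alpha|=\frac{\Psi(x_i^-)-\Psi(x_i^+)}{4\sqrt2\,n\Lambda}\ge\frac{c_1}n .
\]
All instances are isometric, so $\alpha$ does not depend on $Z$ or $i$. For $n=\lfloor c_1/(4\varepsilon)\rfloor$, an $\varepsilon$-accurate output therefore determines $z_i$ within $1/4$. Apply Lemma~\ref{lem:frame} with $s$ a uniform coordinate vector and $q\ge p/2$.

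\emph{Lower bound in (b).} Suppose that $n>4$ and $p\ge4n$, and write $\R^p=\R^{n+1}\oplus\R^q$. Let $\mathbf e_0,\dots,\mathbf e_n$ be an orthonormal basis of the first summand. Node 1 holds the $2n$ points
\[
x_j^\pm=\{\mathbf e_0\pm(\mathbf e_j+z_j)\}/2 .
\]
Let $s$ be uniform on $\{\pm n^{-1/2}\}^n$, identified with $\sum_js_j\mathbf e_j$. Choose a positive integer $T$ with $\lambda'=T\lambda\in[1/16,1/8]$. Node 2 holds $4n$ copies of $\mathbf e_0/2$, $2n$ copies of $s/4$, and $8n(T-1)$ copies of the origin. Up to a positive factor and an additive constant, $\mathcal L(w,0)$ is $\lambda'\|w\|^2/2$ plus the average hinge loss of the $8n$ nonzero points. We claim that its minimizer is
\[
w=2\mathbf e_0+\frac1{16\lambda'}\Bigl(s-\frac{s+Zs}{\sqrt n}\Bigr).
\]
At this $w$, the point $\mathbf e_0/2$ has margin $1$, and $s/4$ has margin at most $1/4$. The point $x_j^\pm$ has margin $1\pm(1-2/\sqrt n)s_j/(32\lambda')$. In each pair, the point with sign opposite to $s_j$ thus has margin below $1$, and the other has margin above $1$. The optimality condition is therefore
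\[
\lambda'w=\frac\tau4\mathbf e_0+\frac s{16}+\frac1{16}\Bigl(\mathbf e_0-\frac{s+Zs}{\sqrt n}\Bigr)\quad\text{for some }\tau\in[0,1],
\]
and it holds with $\tau=8\lambda'-1/4$. The $\R^q$-component of $w$ is $-Zs/(16\lambda'\sqrt n)$, and $16\lambda'\le2$. For $n=\lfloor1/(64\varepsilon^2)\rfloor$, an $\varepsilon$-accurate output determines $Zs$ within $1/4$. Lemma~\ref{lem:frame} completes the proof.
\end{proof}

Parts (a) and (b) concern different minimizers. They show that choosing the lifted objective as the target reduces the one-round cost by a factor of about $1/\varepsilon$. Part (b) also shows that no summary, clouded or otherwise, transfers this saving to the ordinary SVM.

\section{Conclusion and Future Work}

\subsection{Conclusion}

For data of bounded diameter relative to the lifting covariance, the optimal dimension-free error of $N$ Gaussian clouds, over all projections of a fixed dimension, is of order $1/N$. Equal weights and low-rank changes of the covariance attain this rate, while clouds centered at observations cannot improve on $N^{-1/2}$. The summary does not depend on a fitted model. For the lifted SVM with bounded covariates, fixed bandwidth and fixed penalty, it gives a one-round method whose communication cost in high dimension is optimal up to a logarithmic factor.

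\subsection{Future Work}

First, the construction searches for a projection on which the current summary is nearly worst. We do not know whether the rate $1/N$ can be reached in time polynomial in $n$, $p$ and $N$.

Second, the factor $\sqrt{\log N}$ in Corollary~\ref{cor:svm} comes from truncating an unbounded function, and it may be removable. Theorem~\ref{thm:lower} identifies the best constant up to a factor in its exponent, but the precise rate when $\Delta^2+\Delta\sqrt r$ is comparable to $\log N$ remains to be found.

Third, each center is an observation shifted in a few directions, so the summaries carry no formal privacy guarantee. The cost of adding one is a natural next question.

\end{document}
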